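# An Iterated Voting Algorithm for Smaller Additive Biclusters, with Lower Bounds for Bounded-Treewidth Statistics

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A $k\times k$ additive bicluster is implanted in an $n\times m$ matrix $(n\ge m)$ of random integers from $[0,L-1]$, and each of its entries is randomized with probability $\theta$. Xiao, Wang, Liu and Jiang recover it when $k$ is a large enough multiple of $\sqrt{m\log m}+L\log m$, provided that $n<m^3$ and the noise is small. For every fixed $\theta<1$ and $s>0$, and all $2\le L\le n$, we give a randomized polynomial-time algorithm that recovers it exactly, with probability at least $1-n^{-2}$, when
$$k\ge\max\{L^{-s}\sqrt{m\log(en/m)},\ C(\theta,s)\log n\}.$$
We prove that statistics of bounded treewidth fail to detect a bicluster of size $L^{-s}\sqrt{m\log(en/m)}$ when $s\to\infty$. For fixed $L$ and $\theta$, and $m\ll n\le m^2$, we also find the exact threshold of such statistics when they examine $t+1$ rows at a time. Our algorithm attains this threshold, including its constant, with $t$ reference rows.

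**Key words:** additive bicluster, implanted clique, probability model, treewidth, voting algorithm.

## 1. INTRODUCTION

A group of genes often acts together under only some experimental conditions. In an expression matrix, such a group appears as a structured submatrix, or *bicluster* (Cheng and Church, 2000; Madeira and Oliveira, 2004). A bicluster is *additive* if any two of its rows differ by a constant. We ask how small an additive bicluster can be and still be found efficiently in the following model of Xiao et al. (2008).

**The model:** Let $B=(b_{i,j})$ be any $k\times k$ additive bicluster with integer entries in $[0,L-1]$. It is placed on a random row set $I_B$ and a random column set $J_B$ of an $n\times m$ matrix $A=(a_{i,j})$, where $n\ge m$. Given these sets, the entries of $A$ are independent. An entry in $I_B\times J_B$ is copied from $B$ with probability $p=1-\theta$ and is otherwise drawn uniformly from $[0,L-1]$. All other entries are uniform.

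**The problem:** Given $A$, $k$, $L$ and $\theta$, determine $I_B$, $J_B$ and $B$.

Xiao et al. locate the bicluster in $O(n^2m)$ time with probability $1-9m^{-2}$. They assume $n<m^3$, $k=\Omega(L\log m)$, and $k\ge(8/\alpha)\sqrt{m\log m}$ for a certain $0<\alpha<p^2$. Their majority votes also need $\theta<1/2$ and $L\ge3$. For unrestricted $n$, their size bound becomes $\Omega(\sqrt{n\log n})$.

**Our results:** Logarithms are natural, $\theta<1$ is fixed, and $2\le L\le n$. Our algorithm uses $t$ reference rows, where $1\le t\le k/2$. Define
$$\Lambda=1+(L-1)p^2,\qquad \Delta_t=p^2\Big(1-\frac1L\Big)\big(\Lambda^t-(1-p^2)^t\big).$$
In particular, $\Delta_1=(L-1)p^4$. Each recovery guarantee below holds with probability at least $1-n^{-2}$.

1. With $t=1$, the algorithm takes $O(n^2m\log n/k)$ time and succeeds when $k\ge C(\theta)\max\{\sqrt{(m/L)\log(Ln/m)},\log n\}$. There is no upper bound on $n$ (Corollary 9).

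2. For every fixed $s>0$, a constant $t$ suffices when $k\ge\max\{L^{-s}\sqrt{m\log(en/m)},C(\theta,s)\log n\}$. If $L\ge m^{\varepsilon}$ for a fixed $\varepsilon>0$, biclusters of size $C(\theta,\varepsilon)\log n$ are therefore found in polynomial time (Corollary 9).

3. Fix $L$, $t$ and $\varepsilon>0$, and let $n/m\to\infty$ with $n\le m^{O(1)}$. Then $k\ge(1+\varepsilon)\sqrt{m\Gamma/\Delta_t}$ suffices (Theorem 10), where
$$\Gamma=\begin{cases}\log(n/m),& n\le m^2,\\ \big(\sqrt{2\log n}-\sqrt{\log m}\big)^2,& n>m^2.\end{cases}$$
For $t=1$ and $n<m^3$, this threshold is already below that of Xiao et al. by a factor exceeding $5.5\sqrt{L-1}$.

4. For statistics of bounded treewidth, the exponent $s$ in item 2 cannot tend to infinity. If they examine $t+1$ rows at a time and $n\le m^2$, their threshold is exactly the one in item 3. For fixed $L$ and $n\ge m^{1+\Omega(1)}$, the factor $\sqrt{\log n}$ is also needed by all statistics of degree $O(\log n)$ (Theorem 12).

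The lower bounds are unconditional, but they cover only these classes of statistics, which are defined in Section 4.

The closest other work concerns cliques implanted in a random graph on $n$ vertices. Alon et al. (1998) find cliques of size $\varepsilon\sqrt n$ by guessing a few vertices and applying a spectral method. Dekel et al. (2014) reach the order $\sqrt n$ by repeatedly thresholding degrees into fresh random subsets. Deshpande and Montanari (2015) reach $\sqrt{n/e}$ in nearly linear time. The best known tradeoff between time and size is due to Kunisky and Mao (2026), who count signed subgraphs of bounded treewidth. Their threshold constants are known exactly only for treewidth one and two.

For $n=m$ and fixed $L$, item 2 is the additive analogue of the result of Alon et al., and we do not claim a faster clique algorithm. What we add is the dependence on the shape of the matrix and on the alphabet, together with an exact constant for every $t$ when $m\ll n\le m^2$. For comparison, one can map the entries to roots of unity and use eigenvectors, as Singer (2011) does in angular synchronization. The usual spectral scale is then $k\asymp(nm)^{1/4}$. This does not improve with $L$, and it is polynomially larger than our bound when $n\ge m^{1+\Omega(1)}$. Chhor and Knight (2025) study statistical detection of dense submatrices of unbalanced shapes. Rotenberg et al. (2023) give low-degree bounds for bipartite subgraphs implanted in a random graph.

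We borrow several ideas. Voting against a reference row comes from Xiao et al., guessing several implanted rows from Alon et al., and thresholding on fresh data from Dekel et al. The two cases of $\Gamma$, and the cutoff that attains them, come from the detection boundary for sparse mixtures (Ingster, 1997; Donoho and Jin, 2004). Our lower bounds use the criterion of the low-degree method (Hopkins, 2018), applied to a class suggested by the algorithms of Kunisky and Mao.

Section 2 describes the algorithm, Section 3 analyzes it, and Section 4 gives the lower bounds. Three technical proofs are in the Appendix.

## 2. THE ITERATED VOTING ALGORITHM

We compute with entries modulo $L$. Since $B$ is additive, there are *true labels* $r_i,c_j\in\mathbb Z_L$ with $b_{i,j}\equiv r_i+c_j$. They determine $B$, and they are unique once one row is given the label $0$.

A *line* is a row or a column, and a *pair* is a line with a label. A pair is *true* if it consists of an implanted line and its true label. All other pairs are *false*. A false pair whose line is implanted is *mislabeled*. A *list* is a set of pairs on distinct lines of the same kind.

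Each vote below declares that certain pairs *pass*. Its output list consists of the lines with exactly one passing label, together with those labels.

**Starting a trial.** The algorithm repeats a random trial. A trial picks $t$ distinct random rows, forming the set $T$. It labels the first row $0$ and labels the others uniformly at random. Write $\hat r_i$ for these labels. The guess is *correct* if $T\subseteq I_B$ and $\hat r_i=r_i$ on $T$, where the true labels are normalized at the first row.

The trial has parameters $0<\eta\le1/2$, $\tau>0$ and $0<\pi\le1$, which are chosen in Section 3. Put
$$\lambda=\log\big(L(1+n/k^2)\big),\qquad \eta_s=\eta2^{-s},$$
and let $S$ be the least positive integer with $2^{S-1}\lambda\ge\log n$. Note that $\log2\le\lambda\le3\log n$.

The lines are independently assigned to disjoint groups $G_0,\dots,G_{S+1}$. A column joins $G_0$ with probability $1-\eta$, and joins $G_s$ with probability $\eta_s$ for even $s\ge2$. A row outside $T$ joins $G_s$ with probability $\eta_s$ for odd $s$. Some lines join no group.

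**Weights.** Let $\ell(x)=\theta+pL\cdot\mathbf 1[x=0]$. For an implanted entry, this is the density of $a_{i,j}-b_{i,j}$ relative to the uniform distribution. Define
$$w_j(c)=\prod_{i\in T}\ell(a_{i,j}-\hat r_i-c),\qquad z_j(c)=w_j(c)-\frac1L\sum_{c'}w_j(c'),\qquad \sigma^2=\frac{\Delta_t}{p^2}.$$
We have $p^2\Lambda^t/2\le\sigma^2\le\Lambda^t$.

**Observation 1.** *Suppose that the guess is correct. If $j\notin J_B$, then $E\big[\frac1L\sum_cz_j(c)^2\big]=\sigma^2$. If $j\in J_B$, then $Ew_j(c_j)=\Lambda^t$ and $Ez_j(c_j)=\sigma^2$, while $Ew_j(c)=(1-p^2)^t$ and $Ez_j(c)\le0$ for $c\ne c_j$.*

**Proof.** For uniform $X$, the expectation $E[\ell(X)\ell(X-d)]$ is $\Lambda$ if $d=0$ and $1-p^2$ otherwise. Multiplying over the rows of $T$ gives $E[w_j(c)w_j(c')]$ for a background column and $Ew_j(c)$ for an implanted column. Centering gives the claims about $z_j$. ■

Thus the following vote favors true pairs.

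**The first phase (weighted voting):**

1. For $i\in G_1$ and $r\in\mathbb Z_L$, let $Y(i,r)=\frac1{\sigma\sqrt m}\sum_{j\in G_0}z_j(a_{i,j}-r)$.
2. A pair passes if $Y(i,r)\ge\tau$. Call the output list $V_1$.

Most members of $V_1$ may be false. The second phase improves the list by letting rows and columns vote on each other in turn.

For a list $V$ of rows, a number $u>0$ and a set $G$ of columns, the procedure $\mathrm{Vote}(V,u,G)$ passes a pair $(j,c)$ with $j\in G$ if
$$\big|\{(i,r)\in V:a_{i,j}\equiv r+c\}\big|\ \ge\ \frac{|V|}L+\frac{pu}4.$$
Columns vote on rows in the same way. Set $u_1=\pi\eta_1k/10$, and $u_s=\eta_sk/20$ for $s\ge2$.

**The second phase (iterated voting):**

1. For $s=1,\dots,S$, let $V_{s+1}=\mathrm{Vote}(V_s,u_s,G_{s+1})$.

**The third phase (completion):**

1. Let $V_{S+1}$ vote on all lines of the other kind, with $u=u_{S+1}$. Call the output $W$.
2. Let $W$ vote on all lines of the other kind, with $u=k$. Call the output $W'$.
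3. If $|W|=|W'|=k$, return these two lists.

A *candidate* consists of $k$ labeled rows and $k$ labeled columns. It predicts each entry of its submatrix as the sum of the two labels. Its *agreement* is the number of predictions that match $A$. Figure 1 gives the whole algorithm.

> 1. Run $\lceil4L^{t-1}(2n/k)^t\log n\rceil$ independent trials, each consisting of the three phases.
> 2. Output a returned candidate of largest agreement, if there is one.

**FIG. 1.** The iterated voting algorithm.

We count arithmetic operations at unit cost. The function $w_j$ equals $\theta^t$ except at up to $t$ points, where it is larger. A label that meets none of these points has $Y(i,r)\le0<\tau$. The first phase can therefore be tallied in $O(tm)$ time per row. The second phase reads disjoint submatrices, so it takes $O(nm)$ time, as does the third. The total time is
$$O\big(tL^{t-1}(2n/k)^t\,nm\log n\big).\tag{1}$$

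## 3. ANALYSIS OF THE ALGORITHM

Fix $B$, $I_B$ and $J_B$. A guess is correct with probability at least $(k/2n)^tL^{1-t}$, so some trial guesses correctly with probability at least $1-n^{-4}$. We analyze the first such trial. Selecting it does not affect the distribution of the entries or of its group assignments.

We use standard tail bounds (Boucheron et al., 2013) and Kolmogorov's exponential bounds (Stout, 1974, Section 5.2).

**Lemma 1 (Chernoff, Hoeffding, Bernstein).** *Let $X=X_1+\dots+X_N$ have independent terms, and let $d>0$.*

1. *Suppose that the terms are indicators. If $EX\ge\nu$, then $\Pr(X\le\nu/2)\le e^{-\nu/8}$. If $EX\le\nu$, then $\Pr(X\ge2\nu)\le e^{-\nu/3}$.*
2. *If each term lies in an interval of length $H$, then $\Pr(X-EX\ge d)\le e^{-2d^2/(NH^2)}$.*
3. *If $|X_j|\le H$ for all $j$, then $\Pr(X-EX\ge d)\le e^{-d^2/(2\operatorname{Var}X+2Hd)}$.*

**Lemma 2 (Kolmogorov).** *Consider a sequence of sums $X$ of independent terms bounded in absolute value by $H$. If $\operatorname{Var}X\to1$, $d\to\infty$ and $dH\to0$, then $\Pr(X-EX\ge d)=e^{-(1+o(1))d^2/2}$.*

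We first describe the scores of the first phase. Put
$$\mu=k\sqrt{\Delta_t/m},\qquad \xi=\frac{p^{-t}\log n}{k}.$$
Given the groups and the entries in $T\times G_0$, scores of different rows are independent, and each score is a sum of independent terms.

**Lemma 3.** *Suppose that $\xi\le1$. With probability at least $1-n^{-5}$, these conditional distributions satisfy the following, with implied constants depending only on $\theta$.*

1. *Each term of each score has absolute value $O(\xi\mu/\log n)$.*
2. *A true pair has mean score $(1-\eta)\mu+O(\sqrt\xi\,\mu)$. A false pair has mean score at most $O(\sqrt\xi\,\mu)$.*
3. *Each score has variance $(1-\eta)(1-k/m)+O(\xi+\xi\mu^2/\log n)$.*

**Proof.** This is proved in the Appendix. ■

Call a list *$(u,x)$-good* if it has at least $u$ true pairs, at most $u/8$ mislabeled pairs, and at most $u^2/x$ pairs in all.

**Lemma 4.** *Let $V$ be a fixed $(u,x)$-good list. In $\mathrm{Vote}(V,u,G)$, each true pair fails, and each false pair passes, with probability at most $e^{-p^2x/32}$.*

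**Proof.** A background voter supports any pair with probability $1/L$. So does every voter when the pair lies on a background line.

A true pair is supported by a true voter with probability $p+\theta/L\ge1/L+p/2$, and by a mislabeled voter with probability $\theta/L\ge1/L-p/2$. Its expected count is therefore at least $|V|/L+3pu/8$.

A mislabeled pair is supported by a true voter with probability at most $1/L$, and by a mislabeled voter with probability at most $1/L+p$. Its expected count is at most $|V|/L+pu/8$.

In every case an error requires a deviation of at least $pu/8$. Apply Lemma 1(2) with $|V|\le u^2/x$. ■

Call the groups *balanced* if each $G_s$ with $s\ge1$ has between $\eta_sk/4$ and $2\eta_sk$ implanted lines, and at most $2\eta_sn$ lines in all.

**Lemma 5.** *Fix balanced groups and $s\ge1$. Consider a vote that treats the lines of $G_s$ independently. Suppose that each true pair passes with probability in $[\pi_-,\pi_+]$, and each false pair with probability at most $q$, where $Lq\le\pi_-/320$. Put*
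$$u=\frac{\pi_-\eta_sk}{10},\qquad x=\frac{\eta_s}{800}\min\Big\{\frac{\pi_-^2k}{\pi_+},\ \frac{\pi_-^2k^2}{nLq}\Big\}.$$
*Then the output is $(u,x)$-good with probability at least $1-3e^{-u/48}$.*

**Proof.** The expected number of true pairs in the output is at least $(\pi_--Lq)\eta_sk/4\ge2u$. The expected number of mislabeled pairs is at most $2\eta_skLq\le u/16$. The expected size is at most $v/2$, where $v=4\eta_s(\pi_+k+nLq)$ satisfies $u\le v\le u^2/x$. Apply Lemma 1(1) to these three counts. ■

Alternating the last two lemmas increases $x$ until the votes make no errors.

**Lemma 6.** *There is $K=K(\theta,\eta)$ such that, if $k\ge K\log n$, each of the following events has probability at most $n^{-5}$:*

1. *the groups are not balanced;*
2. *the groups are balanced and $V_1$ is $(u_1,K\lambda)$-good, but the trial does not return the implanted bicluster.*

**Proof.** We choose large constants $K_0$, $K_1$ and $K$, in that order. Since $n\ge k\ge K\log2$, a large $K$ also forces $n$ to be large.

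If $k\le n^{1/4}$, then $\lambda\ge\frac12\log n$, so $S\le2$. If $k>n^{1/4}$, we use the general bound $2^S\le6\log n$. In both cases a large enough $K$ gives
$$\eta_{S+1}k\ge K_1\log n.\tag{2}$$
The expected number of implanted lines in $G_s$ lies between $\eta_sk/2$ and $\eta_sk$. By Lemma 1(1), the first event has probability at most $3(S+1)e^{-\eta_{S+1}k/16}\le n^{-5}$.

Now fix balanced groups. The vote producing $V_{s+1}$ reads only the entries between $G_s$ and $G_{s+1}$. No earlier vote in the trial reads them, so Lemmas 4 and 5 apply conditionally on $V_s$.

Put $y_s=2^{s-1}K_0\lambda$. We show by induction that $V_s$ is $(u_s,32y_s/p^2)$-good for $s\le S$. The hypothesis on $V_1$ gives this for $s=1$ if $K\ge32K_0/p^2$. Suppose that it holds for some $s<S$. By Lemma 4, the next vote has error probability at most $q=e^{-y_s}$ for each pair. For large $K_0$, the definition of $\lambda$ gives
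$$Lq\le e^{-y_s/2}\le\frac1{640},\qquad \frac{k^2}{nLq}\ge e^{y_s/2}.$$
Apply Lemma 5 with $\pi_-=1/2$ and $\pi_+=1$. By (2), except with probability $n^{-10}$, the list $V_{s+1}$ is $(u_{s+1},x)$-good with
$$x=\frac{\eta_{s+1}}{3200}\min\{k,e^{y_s/2}\}.$$
We need $x\ge64y_s/p^2$. For the first term of the minimum, this follows from (2) and $y_s\le K_0\log n$. For the second, note that $2^{s+1}\le y_s$ when $K_0\log 2\ge4$. Hence $\eta_{s+1}e^{y_s/2}\ge\eta e^{y_s/2}/y_s$, which suffices because $y_s\ge K_0\log2$ is large. The induction is complete.

We may assume $K_0\ge10$, so $y_S\ge10\log n$. There are at most $nL\le n^2$ pairs in a vote. By Lemma 4, except with probability $n^{-8}$, the list $V_{S+1}$ consists of exactly the true pairs of $G_{S+1}$.

The third phase may reread entries, so here we condition only on the groups. Consider two fixed lists: the true pairs of $G_{S+1}$, and all true pairs of the other kind. They are $(u_{S+1},\eta_{S+1}k/800)$-good and $(k,k)$-good, respectively. By Lemma 4 and (2), neither makes an error when voting on all lines of the opposite kind, except with probability $2n^{-8}$. Outside the exceptional events, these are the two votes that the third phase performs. The failure probabilities sum to at most $Sn^{-10}+3n^{-8}\le n^{-5}$. ■

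Other trials may return wrong candidates. The next lemma shows that the final comparison rejects them all.

**Lemma 7.** *Suppose that $k\ge700p^{-2}\log n$. With probability at least $1-n^{-5}$, the true candidate has larger agreement than every candidate with a different submatrix or different predictions.*

**Proof.** This is proved in the Appendix. ■

**Theorem 8.** *For every $\theta<1$ there is $C=C(\theta)$ with the following property. Let $t\ge1$, $2\le L\le n$ and $2t\le k\le m\le n$, and suppose that*
$$k\ge C\max\left\{\sqrt{\frac{m\,(\log(n/m)+t\log L)}{\Lambda^t}},\ \ p^{-t}\log n\right\}.$$
*With $\eta=\pi=1/2$ and $\tau=\mu/4$, the algorithm outputs $I_B$, $J_B$ and $B$ with probability at least $1-n^{-2}$, in the time given by (1).*

**Proof.** We have $\xi\le1/C$. Condition on balanced groups and on the conclusions of Lemma 3. For large $C$, true pairs have mean score at least $3\mu/8$, and false pairs have mean score at most $\mu/8$. By Lemma 1(3), the first phase errs on any given pair with probability at most
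$$\exp\big(-c\min\{\mu^2,(\log n)/\xi\}\big),\tag{3}$$
where $c=c(\theta)>0$.

Since $\Lambda\le L$, the hypothesis gives $k^2\ge m/L^t$. Hence $\lambda\le3(\log(n/m)+t\log L)$. Together with $\Delta_t\ge p^4\Lambda^t/2$, this yields $\mu^2\ge p^4C^2\lambda/6$. Also $(\log n)/\xi\ge C\lambda/3$. Thus (3) is at most $q=e^{-(C'+1)\lambda}$, where $C'\to\infty$ as $C\to\infty$.

Apply Lemma 5 with $\pi_-=1/2$ and $\pi_+=1$. Except with probability $n^{-5}$, the list $V_1$ is $(u_1,x)$-good, where
$$x\ge\frac{\eta_1}{3200}\min\{k,e^{C'\lambda}\}\ge\frac{\eta_1}{3200}\min\{C/3,C'\}\,\lambda\ge K\lambda.$$
Lemmas 6 and 7 finish the proof. The total failure probability is at most $n^{-4}+5n^{-5}\le n^{-2}$. ■

**Corollary 9.** *Fix $\theta<1$, and let $2\le L\le n$. The bicluster can be recovered with probability at least $1-n^{-2}$:*

1. *in $O(n^2m\log n/k)$ time, if $k\ge C(\theta)\max\{\sqrt{(m/L)\log(Ln/m)},\log n\}$;*
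2. *in polynomial time for each fixed $s>0$, if $k\ge\max\{L^{-s}\sqrt{m\log(en/m)},C(\theta,s)\log n\}$.*

**Proof.** For the first claim, take $t=1$ and use $\Lambda\ge p^2L$.

For the second, the weighted arithmetic-geometric mean inequality gives $\Lambda\ge L^{p^2}$. Also $\log(n/m)+t\log L\le tL\log(en/m)$. Choose $t=t(\theta,s)$ so that $C^2tL^{1-p^2t}\le L^{-2s}$ for every $L\ge2$, where $C$ is the constant of Theorem 8. ■

To obtain a sharp constant, we place $\tau$ *above* the mean score of a true pair. Most implanted rows are then discarded, but background rows are discarded much faster.

**Theorem 10.** *Fix $L\ge2$, $\theta<1$, $t\ge1$ and $\varepsilon>0$. Let $n/m\to\infty$ with $n\le m^{O(1)}$, and suppose that*
$$k\ge(1+\varepsilon)\sqrt{m\Gamma/\Delta_t}.$$
*With the parameters given in the proof, and for all sufficiently large $n$, the algorithm outputs $I_B$, $J_B$ and $B$ with probability at least $1-n^{-2}$. It takes $O((n/k)^t\,nm\log n)$ time.*

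**Proof.** Put $g=\min\{\log(n/m),\log m\}$. Then $g\to\infty$ and $g\le\log(n/m)\le\Gamma=O(g)$. In both cases of the definition of $\Gamma$,
$$\tfrac12\big(\sqrt\Gamma+\sqrt g\big)^2=\log(n/m)+g.\tag{4}$$
For large $n$ we have $k\ge\sqrt m$, so $\lambda=O(g)$ and $\xi\le m^{-1/2+o(1)}$. If Theorem 8 applies, we use its parameters. Otherwise $k=O(\sqrt{mg})$, and so $\mu=O(\sqrt g)$ and $k/m\to0$.

We may assume $\varepsilon\le1$. Put $\delta=\varepsilon/2$, and fix $\eta\in(0,1/2]$ with $\sqrt{1-\eta}\,(1+\varepsilon)\ge1+\delta$. Define
$$\mu'=\sqrt{1-\eta}\,\mu,\qquad d=\sqrt{(1-\delta)g},\qquad \tau=\sqrt{1-\eta}\,(\mu'+d).$$
Then
$$\mu'+d\ge(1+\delta)\sqrt\Gamma+(1-\delta)\sqrt g\ge\sqrt\Gamma+\sqrt g.$$

Condition on balanced groups and on the conclusions of Lemma 3. The score $Y(i,r)/\sqrt{1-\eta}$ has variance $1+o(1)$, and its terms are bounded by $m^{-1/2+o(1)}$. Its mean is $\mu'+o(\sqrt g)$ for a true pair and at most $o(\sqrt g)$ for a false pair. These estimates are uniform over the pairs. By Lemma 2 and (4), for large $n$ we may take
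$$\pi_\pm=\exp\Big(-\frac{(1-\delta)g}2\pm\frac{\delta g}{10}\Big),\qquad q=\frac mn\exp\Big(-g+\frac{\delta g}{10}\Big)$$
in Lemma 5. The lemma applies because $q/\pi_-\le e^{-g/2}$. Set $\pi=\pi_-$.

Since $k\ge\sqrt m$ and $g\le\log m$,
$$\frac{\pi_-^2k}{\pi_+}\ge\sqrt m\,e^{-(1/2-\delta/5)g}\ge m^{\delta/5}\ge e^{\delta g/5},\qquad \frac{\pi_-^2k^2}{nLq}\ge\frac{e^{7\delta g/10}}L.$$
The first bound also gives $u_1=\Omega(m^{\delta/5})$. Thus, except with probability $n^{-5}$, the list $V_1$ is $(u_1,x)$-good with $x=\Omega(e^{\delta g/5})$. This exceeds $K\lambda$ for large $n$. Lemmas 6 and 7 finish the proof as before. ■

## 4. THE LOWER BOUNDS

Let $Q$ be the distribution of a uniform matrix. Let $P$ be the implanted model with $b_{i,j}=c_j$, where the $c_j$ are independent and uniform in $[0,L-1]$. This $B$ is additive over the integers.

We study the task of distinguishing $P$ from $Q$. For $k\ge700p^{-2}\log n$, any recovery algorithm solves it by checking whether its output has agreement at least $k^2(1/L+p/4)$. Indeed, by Lemma 1(2), the true candidate passes this check with high probability, while under $Q$ some candidate passes with probability at most $n^{4k}e^{-p^2k^2/8}$.

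For a linear space $\mathcal F$ of real functions of $A$, define its *advantage* by
$$\operatorname{Adv}(\mathcal F)=\sup_{f\in\mathcal F\text{ nonconstant}}\frac{|E_Pf-E_Qf|}{\sqrt{\operatorname{Var}_Qf}}.$$
We say that $\mathcal F$ *fails* if its advantage tends to zero. In that case, implanting the bicluster shifts the mean of every statistic in $\mathcal F$ by a vanishing fraction of its standard deviation under $Q$.

A set of cells is a bipartite graph on the rows and columns that it touches. Say that it has *width $(t,h)$* if this graph has a tree decomposition with at most $t+1$ rows and $h$ columns in each bag. Let $\mathcal W_{t,h}$ be the span of the functions that each depend only on one such set of cells. There is no restriction on the number of cells. Every graph of treewidth $w$ has width $(w,w+1)$, so these spaces include all signed subgraph counts of bounded treewidth. Let $\mathcal D_D$, the statistics of *degree* $D$, be the span of the functions of at most $D$ cells.

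Let $\omega$ be a primitive $L$th root of unity. The characters $\chi_F(A)=\omega^{\sum F_{i,j}a_{i,j}}$, for $F\in\mathbb Z_L^{n\times m}$, are orthonormal under $Q$. Each space above consists of the real functions spanned by the characters whose supports it permits. Therefore
$$\operatorname{Adv}^2=\sum_{F\ne0\text{ permitted}}|E_P\chi_F|^2.\tag{5}$$
Suppose that $F$ has $\rho$ nonzero rows, $\kappa$ nonzero columns and $|F|$ nonzero entries. The expectation vanishes if any entry in the support is drawn uniformly. Averaging also over the $c_j$ gives
$$E_P\chi_F=\frac{(k)_\rho}{(n)_\rho}\,\frac{(k)_\kappa}{(m)_\kappa}\,p^{|F|}\cdot\mathbf 1[\text{every column of }F\text{ sums to }0],\tag{6}$$
where $(x)_\rho$ is the falling factorial. The two ratios are at most $(k/n)^\rho$ and $(k/m)^\kappa$.

Give a vector with $j$ nonzero coordinates the *weight* $p^{2j}$. The quantity $\Delta_t$ now appears for a second time.

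**Observation 2.** *The zero-sum vectors in $\mathbb Z_L^{s+1}$ with nonzero last coordinate have total weight $\Delta_s$. Moreover, $0=\Delta_0<\Delta_1<\Delta_2<\cdots$.*

**Proof.** By orthogonality of characters, the zero-sum vectors in $\mathbb Z_L^s$ have total weight $\big(\Lambda^s+(L-1)(1-p^2)^s\big)/L$. Subtract this from the same expression for $s+1$. Monotonicity follows from the formula for $\Delta_s$. ■

**Lemma 11.** *Put $y=k^2/m$. There is $K'=K'(t,h)$ such that*
$$\operatorname{Adv}(\mathcal W_{t,h})^2\le\sum_{\rho\ge1}\beta^\rho,\qquad\text{where}\quad \beta=L^{K'}\,\frac mn\,y(1+y)^h\,e^{\Delta_ty}.$$

**Proof.** This is proved in the Appendix. ■

**Theorem 12.** *Fix $\theta<1$, integers $t,h\ge1$, and $0<\varepsilon<1$. Let $n\to\infty$.*

1. *The space $\mathcal W_{t,h}$ fails if $k\le L^{-s}\sqrt{m\log(en/m)}$ with $s\to\infty$. Here $L\ge2$ may vary with $n$.*
2. *Let $L$ be fixed, $n/m\to\infty$ and $n\le m^{O(1)}$. Put $k_t=\sqrt{m\log(n/m)/\Delta_t}$. Then $\operatorname{Adv}(\mathcal W_{t,h})\to0$ if $k\le(1-\varepsilon)k_t$, and $\operatorname{Adv}(\mathcal W_{t,h})\to\infty$ if $k\ge(1+\varepsilon)k_t$.*
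3. *Let $L$ be fixed, $n\ge m^{1+\varepsilon}$ and $D=O(\log n)$. Then $\mathcal D_D$ fails if $k=o(\sqrt{m\log n})$.*

**Proof.** (1) We have $\Delta_t\le L^t$ and $y\le L^{-2s}\log(en/m)$. Hence $e^{\Delta_ty}\le(en/m)^{1/2}$ for large $s$. It follows that $\beta=O(L^{K'-2s})\to0$.

(2) If $k\le(1-\varepsilon)k_t$, then $\beta\le(n/m)^{-\varepsilon+o(1)}\to0$.

For the other direction, (6) is nondecreasing in $k$, so we may take $k=\lceil(1+\varepsilon)k_t\rceil$. Fix an integer $d>t/\varepsilon$, and put $\nu=\lceil\Delta_ty\rceil=\Theta(\log(n/m))$.

Choose a set $R$ of $t+d$ rows, and let $T$ consist of its first $t$ rows. Assign disjoint sets of $\nu$ columns to the $d$ other rows. In each column assigned to row $i$, put a zero-sum vector that is supported in $T\cup\{i\}$ and is nonzero at $i$. The resulting $F$ has width $(t,1)$: attach the bags $T\cup\{i\}$ to a bag $T$, and attach $T\cup\{i\}\cup\{j\}$ to $T\cup\{i\}$ for each column $j$ assigned to $i$.

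By Observation 2, the choices of vectors have total weight $\Delta_t^{d\nu}$. Discard the choices that leave some row of $T$ zero. They have weight at most $t\Delta_{t-1}^{d\nu}=o(\Delta_t^{d\nu})$. All remaining choices of rows, columns and vectors give distinct matrices $F$. Since $(d\nu)^2=o(k)$, their contribution to (5) is
$$(1+o(1))\binom n{t+d}\Big(\frac kn\Big)^{2(t+d)}\Big(\frac{(\Delta_ty)^\nu}{\nu!}\Big)^d\ \ge\ \Big(\frac nm\Big)^{(1+\varepsilon)^2d-(t+d)-o(1)}.$$
Here we used Stirling's formula and $k^2\ge m$. The right side tends to infinity.

(3) Now $y=o(\log n)$, and $k^2/n\le n^{-\gamma}$ for some fixed $\gamma>0$ and all large $n$. For any $z\ge1$ we have $\mathbf 1[|F|\le D]\le z^{D-|F|}$. Summing column by column, the matrices with $\rho$ nonzero rows contribute to (5) at most
$$\Big(\frac{k^2}n\Big)^\rho z^D\Big(1+\frac{k^2}{m^2}\Big(1+\frac Lz\Big)^\rho\Big)^m\le n^{-\gamma\rho}z^De^{y(1+L/z)^\rho}.$$
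Choose a constant $\rho_0$ such that $\rho^D\le n^{\gamma\rho/2}$ for all $\rho>\rho_0$. Take $z=1$ for $\rho\le\rho_0$, and $z=\rho$ otherwise. Then $(1+L/z)^\rho$ is bounded by a constant. The total is at most $n^{o(1)}\sum_{\rho\ge1}n^{-\gamma\rho/2}$, which tends to zero. ■

For $m\ll n\le m^2$, the thresholds in Theorems 10 and 12(2) coincide for every $t$ and $h$. Thus voting with $t$ reference rows recovers the whole bicluster from the size at which statistics of width $(t,h)$ first gain an advantage. The voting algorithm is not itself a member of $\mathcal W_{t,h}$. For $n>m^2$ our two bounds differ by the factor $\sqrt{\Gamma/\log(n/m)}$. This factor is always below $\sqrt2$, and it is below $1.025$ in the range $n<m^3$ of Xiao et al.

## 5. CONCLUSION

For any fixed noise level below one and $2\le L\le n$, iterated voting finds additive biclusters of size $\sqrt{m\log(en/m)}$ divided by any fixed power of $L$, provided that the size is at least a large multiple of $\log n$. It does so in polynomial time. Statistics of bounded treewidth cannot gain an unbounded power of $L$, and for fixed $L$ and $m\ll n\le m^2$ the constants match.

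We have not closed the constant gap for $n>m^2$, nor proved hardness for all polynomial-time algorithms. The algorithm has not been tested on expression data, and the constant in Theorem 8 has not been optimized for that purpose.

## 6. APPENDIX: THE DEFERRED PROOFS

**Proof of Lemma 3.** Put $M=\ell(0)^t$. Since $\ell(0)\le\Lambda/p$,
$$|z_j(c)|\le\max_{c'}w_j(c')\le M\le\frac{\xi k\Lambda^t}{\log n}.\tag{7}$$
Recall that $\Lambda^t=O(\sigma^2)$ and $\mu=pk\sigma/\sqrt m$. Dividing (7) by $\sigma\sqrt m$ proves claim 1.

We use the following consequence of Lemma 1(3). Suppose that the $X_j$ are independent, $|X_j|\le H$, and $\sum E|X_j|\le U$. Then, except with probability $n^{-10}$, their sum differs from its mean by
$$O\big(\sqrt{HU\log n}+H\log n\big).\tag{8}$$
We apply this to $L+2$ sums over columns, treating membership in $G_0$ as part of the randomness of each column. The total failure probability is at most $n^{-5}$.

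For $j\in J_B$, Observation 1 gives
$$E\max_cw_j(c)\le\Lambda^t+L-1\le2\Lambda^t/p^2.$$
For $d\in\mathbb Z_L$, let $Z_d=\sum_{j\in J_B\cap G_0}z_j(c_j+d)$. Then $EZ_0=(1-\eta)k\sigma^2$, and $EZ_d\le0$ for $d\ne0$. By (7) and (8), each $Z_d$ is within $O(\sqrt\xi\,k\sigma^2)$ of its mean. Since $\sum_cz_j(c)=0$, the conditional mean of $Y(i,r)$ is zero for $i\notin I_B$, and is $pZ_{r_i-r}/(\sigma\sqrt m)$ for $i\in I_B$. This proves claim 2.

By (8) again, $\sum_{j\in J_B}\max_cw_j(c)=O(k\Lambda^t)$. The implanted columns therefore contribute
$$O\Big(\frac{Mk\Lambda^t}{m\sigma^2}\Big)=O\Big(\frac{\xi\mu^2}{\log n}\Big)$$
to the conditional variance of any score. The other columns contribute exactly
$$\sum_{j\in G_0\setminus J_B}\frac1{Lm\sigma^2}\sum_cz_j(c)^2.$$
By Observation 1, this sum has mean $(1-\eta)(1-k/m)$. Its terms are $O(\xi^2\mu^2/\log^2n)$. By (8), its deviation is
$$O\Big(\frac{\xi\mu}{\sqrt{\log n}}+\frac{\xi^2\mu^2}{\log n}\Big)=O\Big(\xi+\frac{\xi\mu^2}{\log n}\Big).$$
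This proves claim 3. ■

**Proof of Lemma 7.** We identify candidates that make the same predictions on the same cells. Given a candidate, call a cell of $I_B\times J_B$ *bad* if the candidate makes no prediction there or predicts a value other than $b_{i,j}$. A wrong candidate has $N\ge1$ bad cells.

When we compare it with the true candidate, $k^2-N$ common predictions cancel. Each of the remaining $N$ true predictions matches $A$ with probability at least $1/L+p/2$. Each of the remaining $N$ predictions of the wrong candidate matches with probability at most $1/L$. The difference in agreement is a sum of at most $2N$ independent terms in $[-1,1]$, one for each cell involved. By Lemma 1(2), the wrong candidate ties or wins with probability at most $e^{-p^2N/16}$.

We claim that $N\ge k/3$, and that at most $n^{16N/k}$ candidates have $N$ bad cells. For $N\ge k^2/4$, both claims are immediate, since there are at most $(nL)^{2k}\le n^{4k}$ candidates.

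Suppose that $N<k^2/4$. Some implanted row has at most $N/k<k/4$ bad cells, and it must belong to the candidate. Shift the row labels and column labels in opposite directions so that this row has its true label. Then all but at most $N/k$ implanted columns appear with their true labels. An implanted row that is missing or mislabeled is bad on all these columns, so there are at most $4N/(3k)$ such rows.

The candidate is therefore obtained from the true one by replacing at most $3N/k$ pairs. At least one replacement is needed, so $N\ge k/3$. Each replacement has at most $2k\cdot nL\le n^4$ choices, including the choice of no change. This proves the claim.

The failure probability is at most
$$\sum_{k/3\le N\le k^2}n^{16N/k}e^{-p^2N/16}\le k^2e^{-p^2k/96}\le n^{-5}.\qquad■$$

**Proof of Lemma 11.** Consider a permitted $F\ne0$ with $\rho$ nonzero rows and with all column sums zero. Root a tree decomposition of its support that has width $(t,h)$. For a vertex $x$, let $\operatorname{top}(x)$ be the bag nearest the root that contains $x$. Order the vertices by increasing depth of their top bags, breaking ties arbitrarily. Since the bags containing a vertex form a subtree, we have:

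(∗) If $x'$ precedes $x$ and they share a bag, then $x'\in\operatorname{top}(x)$.

For a row $i$, let $\Pi(i)$ be the set of earlier rows in $\operatorname{top}(i)$. Then $|\Pi(i)|\le t$. Call a nonzero column *special* if it lies in the top bag of some row, and *ordinary* otherwise. There are at most $h\rho$ special columns.

By (∗), an ordinary column comes after all its neighbors, and they all lie in its top bag. Let $i$ be the last of these neighbors. By (∗) again, the column is supported in $\Pi(i)\cup\{i\}$, and it is nonzero at $i$.

The *skeleton* of $F$ consists of its nonzero rows, its special columns with their entries, and the sets $\Pi(i)$. We count skeletons up to isomorphism by the usual encoding of graphs of bounded treewidth (compare Baste et al., 2018). Put $w=t+h+1$. For a skeleton vertex $x$, let $N(x)$ be the set of earlier skeleton vertices in $\operatorname{top}(x)$. If this set is nonempty, make its last element $x'$ the parent of $x$. By (∗), $N(x)\subseteq N(x')\cup\{x'\}$.

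A skeleton with $v$ vertices is then determined up to isomorphism by:

- a rooted forest, with at most $4^v$ choices;
- the kind of each vertex, with $2^v$ choices;
- the sets $N(x)$, with at most $2^{wv}$ choices;
- the entries of $F$ between each $x$ and $N(x)$, with at most $L^{wv}$ choices.

Since $v\le(h+1)\rho$, there are at most $L^{K'\rho}$ isomorphism types, where $K'=(2w+4)(h+1)$.

A type with $\kappa\le h\rho$ special columns has at most $n^\rho m^\kappa$ placements in the matrix. By (6), its rows and special columns contribute to (5), summed over these placements, a factor of at most
$$n^\rho m^\kappa(k/n)^{2\rho}(k/m)^{2\kappa}\le(k^2/n)^\rho(1+y)^{h\rho}.$$
Once the skeleton is placed, Observation 2 shows that the possible vectors for an ordinary column have total weight at most $\sum_i\Delta_{|\Pi(i)|}\le\rho\Delta_t$. Each remaining column is either zero or one of these vectors. Together, the remaining columns contribute a factor of at most
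$$\big(1+(k/m)^2\rho\Delta_t\big)^m\le e^{\rho\Delta_ty}.$$
The product of these two factors and the number of types is at most $\beta^\rho$. Summing over $\rho$ proves the lemma. ■
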